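# The Number of Critical Points of Elastic ℓ_q Regularization: Single-Exponential for Bounded Condition Number, but Sometimes More than 3^N

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we count the critical points of the elastic $\ell_q$ regularization problem in $N$ variables. Let $\kappa$ be the condition number of its quadratic part. For every real $q\in(0,1)$ and every smoothing parameter $\varepsilon\ge0$, we prove that there are at most $(3+C\kappa^6\sqrt{\kappa-1})^N$ critical points, and also at most $(C\log(2\kappa)/(1-q))^N$, where $C$ is an absolute constant. The first base does not depend on $q$, and it tends to the optimal value $3$ as $\kappa\to1$. We also show that $3^N$ is not a general upper bound: for each $q$, there are problems with bounded $\kappa$ and small $\varepsilon$ that exceed it by an exponential factor.

**Keywords**

Elastic $\ell_q$ Regularization, Critical Point, Condition Number, Fewnomial Bound, Plurisubharmonic Function

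## 1. Introduction

Sparse recovery looks for a vector with few nonzero entries that explains linear measurements $b\approx Ax$ [1]. The number of nonzero entries is often replaced by the $\ell_q$ penalty with $0<q<1$ [2]. Adding a ridge term, as in the elastic net [3], gives the problem

$$\min_{x\in\mathbb R^N}\ \frac12\|Ax-b\|^2+\lambda_1\sum_{i=1}^N(|x_i|+\varepsilon)^q+\lambda_2\|x\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times N}$, $b\in\mathbb R^m$, $\lambda_1,\lambda_2>0$ and $\varepsilon\ge0$. The norm is Euclidean.

Zhang and Ye [4] solve (1) by an adaptive iteratively reweighted $\ell_1$ algorithm. To prove convergence, they show that the critical point equations have finitely many solutions when $q$ is rational and $\varepsilon>0$. They write $1-q=\gamma/p$, pass to polynomial equations of degree $2p+2\gamma$, and apply a Bézout-type theorem [5]. Summing their count over supports and signs gives $(1+4p+4\gamma)^N$. This is $13^N$ for $q=0.5$ and $605^N$ for $q=0.49$, and it gives nothing for irrational $q$.

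When the columns of $A$ are orthogonal, the problem separates and the maximum is $3^N$ for every $q$. Yukawa and Amari [6] describe this case in dimensions one and two. It is therefore natural to ask whether the growth rate really depends on the denominator of $q$, and whether $3^N$ is the true maximum.

Degree-free bounds come from Khovanskii's theory of fewnomials [7]. On a fixed orthant with $n$ nonzero coordinates, the equations contain $2n+1$ monomials. The theorem of Bihan and Sottile [8] then allows $\frac{e^2+3}{4}2^{\binom n2}n^n$ nondegenerate solutions; see [9] for a recent refinement of this method. Equidistribution of complex roots also bounds the number of positive roots [10], but in terms of degrees and coefficient sizes.

In this paper, we measure the problem by the condition number $\kappa$ of

$$G=A^TA+2\lambda_2I,\qquad \kappa\le 1+\frac{\|A\|^2}{2\lambda_2}.$$

For all real $q\in(0,1)$, we prove that the number of critical points, degenerate or not, is at most

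$$\min\left\{3+C\kappa^6\sqrt{\kappa-1},\ \ \frac{C\log(2\kappa)}{1-q}\right\}^N. \tag{2}$$

Thus, for bounded $\kappa$, the count is single-exponential with a base independent of $q$, $b$, $\lambda_1$ and $\varepsilon$. To our knowledge, no single-exponential bound was available for irrational $q$, or uniformly over rational $q$. Unlike the Bézout and fewnomial bounds, (2) depends on $\kappa$, so those bounds can be smaller when $\kappa$ is large. We also construct, for each $q$, problems with bounded $\kappa$ and $(3+\delta)^N$ critical points, where $\delta=\delta(q)>0$.

The upper bounds use the classical mean value inequality for plurisubharmonic functions. The new ingredient is a plurisubharmonic weight that is at least $1$ on the real solutions and decays in imaginary directions. The second bound also uses the polynomial reduction of [4], to obtain a volume estimate analogous to the mean density formulas for zeros of exponential sums [11] [12].

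The paper has three further sections. Section 2 normalizes the critical point equations. Section 3 proves the two upper bounds and the lower bound. Section 4 concludes and lists what remains open.

## 2. Critical Point Equations of Elastic ℓ_q Regularization

Put $\theta=1-q$. A vector $x$ is a *critical point* of (1) if, for each $i$,

$$\begin{cases}(Gx-A^Tb)_i+\lambda_1q\,\operatorname{sign}(x_i)(|x_i|+\varepsilon)^{-\theta}=0,&x_i\ne0,\\ |(Gx-A^Tb)_i|\le\lambda_1q\,\varepsilon^{-\theta},&x_i=0.\end{cases} \tag{3}$$

For $\varepsilon>0$ this is the definition in [4]. For $\varepsilon=0$ the second condition is void, as usual.

Fix a support $S$ of size $n\ge1$. Let $G_S$ be the corresponding principal submatrix, $\mu$ its smallest eigenvalue and $\kappa_S\le\kappa$ its condition number. Measure $x$ and $\varepsilon$ in units of $(\lambda_1q\theta/\mu)^{1/(1+\theta)}$, and put $M=G_S/\mu$. The equations on $S$ become

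$$Mx+\theta^{-1}\left[\operatorname{sign}(x_i)(|x_i|+\varepsilon)^{-\theta}\right]_{1\le i\le n}=c,\qquad I\preceq M\preceq\kappa I, \tag{4}$$

for some $c\in\mathbb R^n$. Here $\kappa$ may be any number that is at least $\kappa_S$. We write $K$ for the number of solutions of (4) in $(\mathbb R\setminus\{0\})^n$, and we put

$$E=M-I,\qquad \rho=\kappa-1.$$

If the rescaled $\varepsilon$ is at least $1$, then $x\mapsto x+\theta^{-1}\operatorname{sign}(x)(|x|+\varepsilon)^{-\theta}$ is strictly increasing on $\mathbb R\setminus\{0\}$. Since $E\succeq0$, the left side of (4) is then strictly monotone, and $K\le1$. We therefore assume $0\le\varepsilon<1$ in (4).

Let $R=\{\pm1\}\times\mathbb C$, with points $(\sigma,w)$, and write $s=\operatorname{Re}w$ and $\phi=\operatorname{Im}w$. Define holomorphic functions on $R$ by

$$x=\sigma(e^w-\varepsilon),\qquad z=\sigma\theta^{-1}e^{-\theta w},\qquad u=x+z.$$

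Applying them coordinatewise on $R^n$, define

$$F=Mx+z-c=u+Ex-c. \tag{5}$$

Distinct solutions of (4) give distinct zeros of $F$ with $w$ real, through $\sigma_i=\operatorname{sign}(x_i)$ and $w_i=\log(|x_i|+\varepsilon)$.

Throughout, $C,C_1,C_2$ are positive absolute constants, and $C$ may change from line to line. A dot denotes the derivative along a tangent vector $\xi$. The Levi form of $\Psi$ is $\mathcal L\Psi=\sum_{i,j}\partial_i\bar\partial_j\Psi\,\xi_i\bar\xi_j$. A $C^{1,1}$ function is plurisubharmonic (psh) if its Levi form is nonnegative almost everywhere.

## 3. Number of Critical Points

In this section, we first prove a weighted counting inequality and construct the weight. We then derive the two upper bounds, and finally give the examples. We begin with a matrix inequality.

**Lemma 1.** *If $I\preceq M\preceq\kappa I$ and $f,g\in\mathbb C^n$, then*

$$\|f\|^2+\kappa^{-1}\|g\|^2\le\|Mf+g\|^2-2\operatorname{Re}\sum_i\bar f_ig_i. \tag{6}$$

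*Proof.* We have $\|Mf+g\|^2\ge\|M^{-1/2}(Mf+g)\|^2=f^*Mf+g^*M^{-1}g+2\operatorname{Re}f^*g$. ∎

The next lemma bounds a weighted count on one fiber by its average over all fibers. The facts on analytic sets in its proof are standard; see [13].

**Lemma 2.** *Let $B\subset\mathbb C^n$ be an open ball or polydisc centered at $0$. Let $X$ be a closed $n$-dimensional complex submanifold of $\mathbb C^n\times B$, with projection $P:X\to B$. Let $\Psi:X\to\mathbb R$ be continuous and psh, with every set $\{\Psi\ge t\}$ bounded. Then*

$$\sum_{P(v)=0}e^{\Psi(v)}\le\frac1{\operatorname{vol}B}\int_Xe^{\Psi}\,P^*dV. \tag{7}$$

*Proof.* Suppose that a fiber has an irreducible component $Y$ of positive dimension. The superlevel sets of $\Psi$ on $Y$ are compact, so $\Psi$ attains its maximum on $Y$. By the maximum principle, $\Psi$ is constant on $Y$, and hence $Y$ is compact. This is impossible in $\mathbb C^n$. Thus the fibers are discrete, and $P$ is locally a finite branched covering.

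For $t>0$, the function $\Phi=\max\{e^\Psi-t,0\}$ is continuous and psh, and $P$ is proper on its support. Let

$$T(\eta)=\sum_{P(v)=\eta}\Phi(v),$$

where points are counted with their local degrees. By properness, near any point of $B$ this sum comes from finitely many finite branched coverings. So $T$ is continuous, and it is psh off their branch loci. These loci are analytic sets, hence removable, and $T$ is psh on $B$. Therefore

$$T(0)\le\frac1{\operatorname{vol}B}\int_BT\,dV=\frac1{\operatorname{vol}B}\int_X\Phi\,P^*dV.$$

Letting $t\to0$ gives (7). ∎

Both upper bounds use the following weight.

**Lemma 3.** *For $H\ge1$ and $0<\nu\le1$, there is a $C^{1,1}$ function $\psi$ on $\mathbb C$ such that $\psi\ge0$ on $\mathbb R$, $\psi\le1-\nu^2\phi^2/(2H^2)$, and almost everywhere*

$$\mathcal L\sum_i\psi(w_i)\ge\frac{\nu}{4H^2}\Big(\sum_{|s_i|<H}|\xi_i|^2-2\nu\|\xi\|^2\Big). \tag{8}$$

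*Proof.* Define $\chi$ by $\chi(0)=\chi'(0)=0$ and

$$\chi''(s)=\begin{cases}\nu/H^2,&|s|<H,\\-\nu^2/H^2,&H<|s|<H+H/\nu,\\0,&|s|>H+H/\nu.\end{cases}$$

Then $0\le\chi\le(1+\nu)/2\le1$. Take $\psi=\chi(s)-\nu^2\phi^2/(2H^2)$. Its Laplacian is at least $\nu H^{-2}(\mathbf 1_{|s|<H}-2\nu)$, which gives (8). ∎

To estimate the integral in (7), we cut $R$ into pieces. We need a classical bound on zeros of exponential sums.

**Lemma 4.** ([14], Part III, Problem 206.2) *Let $a_1<\dots<a_k$ be real, and let $c_1,\dots,c_k$ be complex with $c_1c_k\ne0$. Then $\sum_jc_je^{a_jw}$ has at most $k-1+(a_k-a_1)\ell/(2\pi)$ zeros in a closed horizontal strip of height $\ell$.*

For $j\in\mathbb Z$, let $R_j\subset R$ be the set where $j-\frac12\le\phi<j+\frac12$. The symbol $\Delta$ denotes the difference of the values at two points.

**Lemma 5.** *One can partition $R_0$ into two Borel pieces, and each other $R_j$ into four, with the following properties. On each piece $Q$, the function $u$ is at most $m_Q$-to-one, where $m_Q=1$ for $Q\subset R_0$ and $m_Q=2$ otherwise. Any two points of a piece satisfy*

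$$-2\operatorname{Re}\big(\overline{\Delta x}\,\Delta z\big)\le\tfrac12|\Delta x|^2+C|\Delta z|+C. \tag{9}$$

*Proof.* Write $u=\sigma h(w)$, where $h=e^w-\varepsilon+\theta^{-1}e^{-\theta w}$. By Lemma 4, $h$ is at most two-to-one on a strip of height $1$. For $j\ne0$, we split $R_j$ according to $\sigma$ and to whether $s\ge0$.

On $R_0$ we have $\operatorname{Re}h\ge2\cos\frac12-1>0$. So $u$ determines $\sigma$, and $u$ is at most two-to-one on $R_0$. For $|\phi|\le\frac12$, the quantity

$$\operatorname{Re}h'=e^s\cos\phi-e^{-\theta s}\cos\theta\phi$$

is negative when $s<0$ and positive when $s>1$. Integration along segments shows that $h$ is injective on each of these two convex half-strips.

In a two-point fiber of $u|_{R_0}$, put the point with lexicographically larger $(s,\phi)$ in $Q_+$ and the other in $Q_-$. Put a one-point fiber in $Q_+$ if $s\ge0$, and in $Q_-$ otherwise. Then $u$ is injective on $Q_+$ and on $Q_-$. By the preceding paragraph, $Q_+\subset\{s\ge0\}$ and $Q_-\subset\{s\le1\}$.

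Two points $(\sigma,w)$ and $(\tilde\sigma,\tilde w)$ of one piece now fall under one of three cases.

(a) Both have real part at most $1$. Then $|\Delta x|\le2(e+1)$, and (9) follows.

(b) Both have nonnegative real part, and $\sigma=\tilde\sigma$. Since $|z'|\le1$ for $s\ge0$, we have $|\Delta z|\le1+|\Delta s|$. Also $|\Delta x|\ge e^{|\Delta s|}-1$. Hence $|\Delta z|\le1+\log(1+|\Delta x|)$, and (9) follows.

(c) Both lie in $R_0$, and $\sigma=-\tilde\sigma$. Up to a common sign,

$$\Delta x=e^w+e^{\tilde w}-2\varepsilon,\qquad\Delta z=\theta^{-1}(e^{-\theta w}+e^{-\theta\tilde w}).$$

Both sums of exponentials have arguments in $[-\frac12,\frac12]$. So the left side of (9) is at most $4\varepsilon|\Delta z|$. ∎

We can now turn any suitable weight into a bound on $K$.

**Lemma 6.** *Let $\omega:\mathbb C\to\mathbb R$ be continuous, bounded above and nonnegative on $\mathbb R$. Assume that $\omega\to-\infty$ as $|\phi|\to\infty$, uniformly in $s$. Let $\Lambda\ge0$, and suppose that*

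$$\Psi=\sum_i\omega(w_i)+\Lambda\|F\|^2$$

*is psh on $R^n$. Then for $0<r\le1$ we have $K\le e\sqrt n\,\Theta^n$, where*

$$\Theta=e^{\Lambda r^2}\sum_Qe^{\sup_Q\omega}\left(\frac{\sqrt{m_Q}\,t+C\rho(1+t)}{r}\right)^2,\qquad t=r+C\rho\sqrt\kappa. \tag{10}$$

*Proof.* Take two points in a product $Q_1\times\dots\times Q_n$ of pieces. By (6) and (9),

$$\tfrac12\|\Delta x\|^2+\kappa^{-1}\|\Delta z\|^2\le\|\Delta F\|^2+C\sqrt n\,\|\Delta z\|+Cn.$$

Hence

$$\|\Delta x\|^2\le2\|\Delta F\|^2+C\kappa n. \tag{11}$$

The same calculation with $n=1$ and $M=1$ shows that, on a single piece,

$$|\Delta x|\le C(1+|\Delta u|). \tag{12}$$

Let $B$ be the ball of radius $r\sqrt n$, and let $Q'$ be the part of $Q_1\times\dots\times Q_n$ where $F\in B$. By (11), $x$ is bounded on $Q'$. So is $z=F+c-Mx$, and therefore $s$ is bounded on $Q'$. A superlevel set of $\Psi$ in $F^{-1}(B)$ has bounded $\phi$, so it meets finitely many products and is bounded.

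Apply Lemma 2 to the graph of $F$ on each of the $2^n$ components of $R^n$. Since $\Psi\ge0$ at the real zeros of $F$, we obtain

$$K\le\frac{e^{\Lambda r^2n}}{\operatorname{vol}B}\sum_{Q_1,\dots,Q_n}\ \prod_ie^{\sup_{Q_i}\omega}\int_{Q'}|\det DF|^2\,dV. \tag{13}$$

If $Q'$ is nonempty, let $x^0$ be the value of $x$ at one of its points, and put $u^0=c-Ex^0$. Then $u-u^0=F-E(x-x^0)$, and (11) gives $\|u-u^0\|\le t\sqrt n$ on $Q'$. The $i$th column of $DF$ has norm at most $|u'(w_i)|+\rho|x'(w_i)|$. Hadamard's inequality therefore gives

$$\int_{Q'}|\det DF|^2\,dV\le e^n\prod_i\int_{Q_i}e^{-|u-u_i^0|^2/t^2}\big(|u'|+\rho|x'|\big)^2\,dA. \tag{14}$$

By change of variables,

$$\int_{Q_i}e^{-|u-u_i^0|^2/t^2}|u'|^2\,dA\le\pi m_{Q_i}t^2.$$

The function $x$ is at most two-to-one on $Q_i$. By (12), it maps the part of $Q_i$ where $|u-u_i^0|<(k+1)t$ to a set of diameter at most $C(1+(k+1)t)$. Thus

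$$\int_{Q_i}e^{-|u-u_i^0|^2/t^2}|x'|^2\,dA\le C\sum_{k\ge0}e^{-k^2}\big(1+(k+1)t\big)^2\le C(1+t)^2.$$

By Minkowski's inequality, the $i$th integral in (14) is at most $\pi\big(\sqrt{m_{Q_i}}\,t+C\rho(1+t)\big)^2$. Finally,

$$\operatorname{vol}B=\frac{(\pi r^2n)^n}{n!}\ge\frac{(e\pi r^2)^n}{e\sqrt n}.$$

Substitution into (13) completes the proof. ∎

These lemmas give our first bound, which is uniform in $q$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every real $q\in(0,1)$, all $\lambda_1,\lambda_2>0$, $\varepsilon\ge0$, and all $A,b$, problem (1) has at most*

$$\big(2+C\kappa_S^6\sqrt{\kappa_S-1}\big)^{|S|}$$

*critical points with a given nonempty support $S$. In total, it has at most $\big(3+C\kappa^6\sqrt{\kappa-1}\big)^N$ critical points.*

*Proof.* We show that $K\le(2+C\kappa^6\sqrt\rho)^n$ in (4). The total then follows from the binomial theorem. We may assume $\rho>0$, because the case $\rho=0$ follows by letting $\kappa$ decrease to $1$.

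Take $\psi$ from Lemma 3 with $H=\log4\kappa$ and $\nu=1/(64\kappa)$. For a tangent vector $\xi$ we have $|\dot x_i|=e^{s_i}|\xi_i|$ and $|\dot z_i|=e^{-\theta s_i}|\xi_i|$. Consequently,

$$2|\dot x_i||\dot z_i|\le\begin{cases}\frac12|\dot x_i|^2,&s_i\ge\log4,\\[2pt] \frac1{2\kappa}|\dot z_i|^2,&s_i\le-H,\\[2pt] 8|\xi_i|^2,&-H<s_i<\log4.\end{cases}$$

Put $D=\|\dot x\|^2+\kappa^{-1}\|\dot z\|^2$. Lemma 1 gives

$$D\le2\|\dot F\|^2+16\sum_{|s_i|<H}|\xi_i|^2.$$

Also $\|\xi\|^2\le\|\dot x\|^2+\|\dot z\|^2\le\kappa D$. With $\alpha=\nu/(128H^2)$, inequality (8) yields

$$\mathcal L\sum_i\psi(w_i)\ge\alpha\big(D-4\|\dot F\|^2\big).$$

Since $4\alpha\le1$ and $\mathcal L\|F\|^2=\|\dot F\|^2$, it follows that

$$\mathcal L\Psi_0\ge\alpha\|\dot x\|^2,\qquad\text{where }\Psi_0=\sum_i\psi(w_i)+\|F\|^2. \tag{15}$$

For small $\rho$, we modify this weight to suppress the pieces outside $R_0$. Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac14,\frac14]$ and $1$ outside $(-\frac12,\frac12)$. Where $\beta''(\phi)\ne0$, the angle between $e^w$ and $e^{-\theta w}$ lies in $[\frac14,1]$. One of these two numbers has modulus at least $1$, so $|u'|\ge\sin\frac14$ there. Since $\dot u=\dot F-E\dot x$,

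$$\mathcal L\sum_i\beta(\phi_i)\le C\|\dot u\|^2\le C_1\big(\|\dot F\|^2+\rho^2\|\dot x\|^2\big). \tag{16}$$

For $\kappa\le2$, the number $\alpha$ is bounded below by an absolute constant. Hence there is an absolute $\rho_0\in(0,\frac12)$ such that $C_1\rho\log(1/\rho)\le\alpha$ whenever $\rho\le\rho_0$.

(1) Suppose $\rho\le\rho_0$. By (15) and (16), the function

$$\rho\Psi_0+\log(1/\rho)\Big(C_1\|F\|^2-\sum_i\beta(\phi_i)\Big)$$

is psh. Apply Lemma 6 with

$$\omega=\rho\psi-\log(1/\rho)\,\beta(\phi),\qquad\Lambda=\rho+C_1\log(1/\rho),\qquad r=\sqrt\rho.$$

Then $e^{\Lambda r^2}\le1+C\sqrt\rho$, $t/r\le1+C\sqrt\rho$ and $\rho(1+t)/r\le C\sqrt\rho$. Each of the two pieces of $R_0$ contributes at most $1+C\sqrt\rho$ to the sum in (10). The other pieces together contribute at most

$$C\rho\sum_{j\ge1}\exp\left(-\frac{\rho\nu^2(j-\frac12)^2}{2H^2}\right)\le C\sqrt\rho.$$

Thus $\Theta\le2+C\sqrt\rho$.

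(2) Suppose $\rho>\rho_0$. Apply Lemma 6 with $\omega=\psi$ and $\Lambda=r=1$. Now $t\le C\kappa^{3/2}$ and $\sum_Qe^{\sup_Q\psi}\le CH/\nu$. Thus $\Theta\le C\kappa^6\log4\kappa\le C\kappa^6\sqrt\rho$.

In both cases $K\le e\sqrt n\,(2+C\kappa^6\sqrt\rho)^n$. The block-diagonal system made of $k$ copies of (4) has $K^k$ solutions and the same $\theta,\varepsilon,\kappa$. Apply the bound to that system, take $k$th roots, and let $k\to\infty$. This removes the factor $e\sqrt n$. ∎

The constants $2$ and $3$ cannot be lowered. For $A=I$ and $\varepsilon=0$, with $b$ having large entries, there are exactly $2^{|S|}$ critical points on each support $S$.

Theorem 1 also applies under the restricted isometry assumption of [4]. If the restricted isometry constant of $A$ satisfies $\delta_k\le\frac12$, then $\kappa_S\le1+4\delta_k$ for $|S|\le k$. Each such support then carries at most $(2+C\sqrt{\delta_k})^{|S|}$ critical points, whatever $q$ is.

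For large $\kappa$, a multiplicative perturbation of the equations gives a logarithmic dependence on $\kappa$, at the price of a factor $1/(1-q)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every real $q\in(0,1)$, all $\lambda_1,\lambda_2>0$, $\varepsilon\ge0$, and all $A,b$, problem (1) has at most*

$$\left(\frac{C\log(2\kappa)}{1-q}\right)^N$$

*critical points.*

*Proof.* Fix the signs in (4) and put $y_i=|x_i|+\varepsilon$. After conjugating $M$ by the sign matrix and changing $c$, the system becomes

$$My+\theta^{-1}y^{-\theta}=c,\qquad y\in(0,\infty)^n, \tag{17}$$

with powers taken coordinatewise. There are $3^N$ choices of support and signs. It therefore suffices to bound the number of solutions of (17) by $(C\theta^{-1}\log2\kappa)^n$.

Let $B$ be the unit polydisc. Put $y=e^w$ and $z=\theta^{-1}e^{\eta-\theta w}$ coordinatewise, and define

$$X=\{(w,\eta)\in\mathbb C^n\times B:\ My+z=c\}.$$

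The derivative of $z$ in $\eta$ is invertible, so $X$ is a closed submanifold with local coordinates $w$. Lemma 1 gives, on $X$,

$$\|y\|^2+\kappa^{-1}\|z\|^2\le\|c\|^2+2e\theta^{-1}\sum_i|y_i|^q.$$

Thus $y$ and $z$ are bounded on $X$, and hence so is $s$.

We first construct the weight. A tangent vector $(\xi,\zeta)$ of $X$ satisfies

$$\dot y_i=e^{w_i}\xi_i,\qquad\dot z_i=e^{\eta_i-\theta w_i}(\zeta_i/\theta-\xi_i),\qquad M\dot y+\dot z=0.$$

Put $W=\|\xi\|^2+\theta^{-2}\|\zeta\|^2$. We have

$$2|\dot y_i||\dot z_i|\le\begin{cases}\frac12|\dot y_i|^2+2e^2\big(|\xi_i|+|\zeta_i|/\theta\big)^2,&s_i\ge0,\\[2pt] \frac1{2\kappa}|\dot z_i|^2+2\kappa|\xi_i|^2,&s_i<0.\end{cases}$$

By Lemma 1, it follows that $\|\dot y\|^2+\|\dot z\|^2\le C\kappa^2W$.

If $s_i\ge H$, then $|\xi_i|\le e^{-H}|\dot y_i|$. If $s_i\le-H$, then $|\xi_i|\le|\zeta_i|/\theta+e^{1-\theta H}|\dot z_i|$. Choose $H=\theta^{-1}\log(C_2\kappa)$ with $C_2\ge e$ sufficiently large. Then

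$$\sum_{|s_i|\ge H}|\xi_i|^2\le2\theta^{-2}\|\zeta\|^2+C\kappa^2e^{-2\theta H}W\le\tfrac12\|\xi\|^2+3\theta^{-2}\|\zeta\|^2. \tag{18}$$

Take $\psi$ from Lemma 3 with this $H$ and $\nu=\frac14$. Since $\theta H\ge1$, inequalities (8) and (18) give $\mathcal L\sum_i\psi(w_i)\ge-\|\zeta\|^2$. Hence

$$\Psi=\sum_i\psi(w_i)+\|\eta\|^2$$

is psh on $X$. It is nonnegative at the points given by solutions of (17). It is at most $2n-\|\phi\|^2/(32H^2)$, so its superlevel sets are bounded. By Lemma 2, the number of solutions of (17) is at most $\pi^{-n}\int_Xe^\Psi P^*dV$.

We next estimate this integral. Regard $z=c-My$ as a function of $y\in\mathbb C^n$, and let

$$U_\theta=\big\{y:\ e^{-1}<\theta|z_i||y_i|^\theta<e\ \text{ for all }i\big\}.$$

Let $J_\theta(y)$ be the determinant of the forms $dz_i/z_i+\theta\,dy_i/y_i$. These forms equal $d\eta_i$ on $X$. The map $(w,\eta)\mapsto e^w$ is a local biholomorphism from $X$ into $U_\theta$, and each $w$ admits at most one $\eta\in B$. Summing the Gaussian factor over the choices of $w=\log y$ gives

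$$\int_Xe^\Psi P^*dV\le(CH)^n\int_{U_\theta}|J_\theta|^2\,dV. \tag{19}$$

Suppose first that $\theta=\gamma/p$ is rational. As in [4], we pass to polynomials, namely $Y_i=(\theta z_i)^py_i^\gamma$. They have degree $p+\gamma$, so by Bézout's theorem each fiber of $Y$ has at most $(p+\gamma)^n$ nondegenerate points. Moreover, $dY_i/Y_i=p\,d\eta_i$, and $Y$ maps $U_\theta$ into a product of annuli $e^{-p}<|Y_i|<e^p$. Each annulus has measure $4\pi p$ with respect to $dA/|Y_i|^2$. Therefore

$$\int_{U_\theta}|J_\theta|^2\,dV\le\frac{(p+\gamma)^n(4\pi p)^n}{p^{2n}}=\big(4\pi(1+\theta)\big)^n. \tag{20}$$

The denominator $p$ has cancelled. Since $U_\theta$ is defined by strict inequalities, Fatou's lemma extends (20) to irrational $\theta$, with $M$ and $c$ held fixed. By (19) and (20), system (17) has at most $(CH)^n$ solutions. ∎

In [4], rationality of $q$ is used only to obtain finiteness. Either theorem therefore extends the convergence result of that paper, for a positive limiting smoothing parameter, to all real $q\in(0,1)$. Convergence of related methods is also known from Kurdyka–Łojasiewicz arguments [15], which give no count.

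Finally, we show that the base in Theorem 1 cannot be replaced by $3$ for all $\kappa$. We couple one variable to many others, and use the fact that the average of the three scalar branches is not affine.

**Theorem 3.** *For every real $q\in(0,1)$, there are $\delta>0$, $\kappa_0<\infty$ and $\varepsilon_0>0$ with the following property. For every sufficiently large $N$, there are $A,b$ and $\lambda_1,\lambda_2>0$, with $\kappa\le\kappa_0$, such that problem (1) has at least $(3+\delta)^N$ critical points for each $\varepsilon\in[0,\varepsilon_0]$.*

*Proof.* Let $v_*=\min_{y>0}(y+y^{-\theta})$. For $v>v_*$, the equation $y+y^{-\theta}=v$ has two simple positive roots $y_-(v)<y_+(v)$. Put $y_0(v)=0$ and $\bar y=(y_0+y_-+y_+)/3$.

As $v\to\infty$, we have $y_+\sim v$ and $y_-\sim v^{-1/\theta}$. Since $1/\theta>\theta$, the function

$$v-3\bar y(v)=y_+^{-\theta}-y_-$$

is eventually positive and tends to $0$. So it is not concave on any half-line $[v_0,\infty)$. Also $y_\pm'=(1-\theta y_\pm^{-\theta-1})^{-1}$, and hence $\bar y'\to\frac13$. We can therefore fix $v_1>v_*$ with

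$$\bar y''(v_1)<0,\qquad\bar y'(v_1)<2.$$

For $T>0$, put $U=v_1+T$ and $a=T^{1+\theta}(2-\bar y'(v_1))/\theta>0$. Consider the following function of $n+1$ variables:

$$V(t,Y)=\frac{t^2}2-dt+\frac aq|t|^q+\frac1n\sum_{j=1}^n\left[\frac12(Y_j+t-U)^2+\frac1q|Y_j|^q\right]. \tag{21}$$

For a pattern $\tau\in\{0,-,+\}^n$ and $0\le t<U-v_*$, set $Y_j=y_{\tau_j}(U-t)$. This point is critical if $t=0$. It is also critical if $t>0$ and $f_\tau(t)=d$, where

$$f_\tau(t)=2t-U+at^{-\theta}+\frac1n\sum_{j=1}^ny_{\tau_j}(U-t).$$

The average of $f_\tau$ over all patterns is

$$f(t)=2t-U+at^{-\theta}+\bar y(U-t),$$

which does not depend on $n$. By the choice of $a$,

$$f'(T)=0,\qquad f''(T)=\frac{(1+\theta)(2-\bar y'(v_1))}{T}+\bar y''(v_1).$$

Fix $T$ so large that $f''(T)<0$. Then $T$ is a strict local maximum of $f$, while $f(t)\to+\infty$ as $t\to0^+$. Hence there are $d$ and $0<t_1<t_2<T<t_3<U-v_*$ such that

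$$f(t_1)>d,\qquad f(t_2)<d,\qquad f(T)>d,\qquad f(t_3)<d. \tag{22}$$

Choose $\tau$ uniformly at random. By the weak law of large numbers, $f_\tau$ satisfies these four inequalities with probability tending to $1$ as $n\to\infty$. Fix $n$ for which this probability exceeds $\frac23$. Each such pattern gives at least three critical points with $t>0$, and every pattern gives one with $t=0$. The number $K_0$ of points obtained thus satisfies

$$K_0>3\cdot\tfrac23\cdot3^n+3^n=3^{n+1}.$$

By a small change of $d$, we may assume that $d$ is a regular value of every $f_\tau$. At each of these points, the Hessian of $V$ on the support is then nonsingular. Indeed, its $Y$-block is diagonal with entries $(1-\theta Y_j^{-\theta-1})/n\ne0$, and for $t>0$ the Schur complement is $f_\tau'(t)\ne0$.

Now put $x_0=a^{1/q}t$ and $x_j=n^{-1/q}Y_j$. Up to an additive constant, (21) becomes

$$\tfrac12x^TGx-\ell^Tx+\tfrac1q\sum_i|x_i|^q$$

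with $G$ positive definite. This is problem (1) with $\varepsilon=0$, if we take

$$\lambda_1=1/q,\qquad0<2\lambda_2<\lambda_{\min}(G),\qquad A=(G-2\lambda_2I)^{1/2},\qquad b=A^{-1}\ell.$$

By the implicit function theorem, the $K_0$ solutions of the support equations persist for all small $\varepsilon>0$. They also satisfy the inequalities in (3), because $\varepsilon^{-\theta}\to\infty$.

For general $N$, take $\lfloor N/(n+1)\rfloor$ block-diagonal copies of this problem and fill the remaining columns with zeros. The condition number is at most $\kappa_0=1+\|A\|^2/(2\lambda_2)$, and there are at least $K_0^{\lfloor N/(n+1)\rfloor}$ critical points. Any $\delta>0$ with $3+\delta<K_0^{1/(n+1)}$ works for all large $N$. ∎

## 4. Conclusion

Let $\Gamma(q,\kappa)$ be the least number such that every problem (1) with exponent $q$ and condition number at most $\kappa$ has at most $\Gamma(q,\kappa)^N$ critical points. We have proved that, for every real $q\in(0,1)$,

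$$3\le\Gamma(q,\kappa)\le\min\left\{3+C\kappa^6\sqrt{\kappa-1},\ \frac{C\log(2\kappa)}{1-q}\right\},$$

and that $\Gamma(q,\kappa)>3$ for $\kappa\ge\kappa_0(q)$. For bounded $\kappa$, the growth rate therefore stays bounded however large the denominator of $q$ becomes. The orthogonal rate $3$ is the limit as $\kappa\to1$, uniformly in $q$, but it is not the maximum.

Two questions remain open. We have not decided whether $\Gamma(q,\kappa)$ stays bounded as $\kappa\to\infty$ for irrational $q$. Nor have we decided whether it equals $3$ for all $\kappa$ sufficiently close to $1$.
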